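# Stationary Density and Volatility Estimation for Nonparametric ARCH Models from Aggregated Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonparametric ARCH model with Gaussian noise when only sums of $k\ge2$ consecutive values are observed, as with weekly sums of daily returns. The horizon $k$ is known, and the volatility function $\sigma$ is bounded above and away from zero. We prove that the sums identify $\sigma$ within each of two nonparametric classes. The first consists of continuous even functions that are nondecreasing in $|z|$ and cross the diagonal once. The second consists of functions that rise smoothly, with positive slope, to a ceiling $\sigma(R)<R$ and stay there, their shape being otherwise arbitrary. Suppose, in the second class, that $R$ is known and that $\sigma^2$ is continuous, has $r\ge 2k$ bounded derivatives on $[-R,R]$, and is constant on each side of this interval. Then the minimax $L^2$ rate for $\sigma^2$ from $n$ sums is $n^{-r/(2r+4k-3)}$. Nevertheless, the stationary density of the unobserved daily returns can be estimated at the $\sqrt n$ rate, with a functional central limit theorem. If the slope condition is dropped, no polynomial rate for $\sigma^2$ is uniformly attainable.

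**JEL Codes:** C14; C22; C58.

**Keywords:** ARCH models; Density estimation; Functional convergence; Identification; Temporal aggregation.

## 1 Introduction

The volatility models that originate with Engle (1982) describe returns at one particular frequency. Their nonparametric version of order one is the stationary process

$$Z_i=\sigma(Z_{i-1})e_i\quad\text{with}\quad e_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$

where $e_i$ is independent of the past and $\sigma(\cdot)>0$ is unknown. Hernandez-Bejarano and Zhao (2026) use this structure to estimate the stationary density $f_Z$ at the $\sqrt n$ rate. Earlier $\sqrt n$ density estimators for conditionally heteroscedastic series, such as those of Zhao (2010) and Truquet (2019), require a parametric volatility.

Hernandez-Bejarano and Zhao illustrate their method on weekly index returns. A weekly log return is a sum of daily ones, and ARCH models with i.i.d. noise are not preserved by such sums [Drost and Nijman (1993)]. It is therefore natural to ask what can be learned when (1) operates at a finer frequency than the data. We observe only

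$$S_j=Z_{k(j-1)+1}+\cdots+Z_{kj},\qquad 1\le j\le n,\tag{2}$$

for a known $k\ge2$. We call $i$ a day and $j$ a week, whatever the value of $k$. Neither the argument of $\sigma$ nor the return that it scales is ever seen.

Aggregation of volatility models is well understood for linear variance dynamics, through weak GARCH models [Drost and Nijman (1993)] and their extensions [Meddahi and Renault (2004)]. Nonparametric recovery of a density from sums has been studied by Linton and Whang (2002) and Meister (2007). Their methods take roots of a characteristic function and rest on independence assumptions that fail in (1). Hansen et al. (1998) and Gobet et al. (2004) recover scalar diffusions from low-frequency data, but there the state is observed and the data remain Markov. We know of no earlier result on nonparametric identification or estimation of (1) from (2).

This paper has two goals. The first is to show that the weekly returns determine the daily volatility function, for every $k$, within two infinite-dimensional classes of bounded functions. The second is to find how well the daily model can be estimated. On a smooth subclass with a known kink, we obtain the minimax rate for $\sigma^2$ and a $\sqrt n$-consistent estimator of the daily density $f_Z$.

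Several ideas in the proofs are borrowed. The spectral argument is that of Gantmacher and Krein (2002), and Hansen et al. (1998) also use a positive spectrum to exclude aliasing. Reading a convolution from the edge of its support is familiar in autoconvolution problems [Gorenflo and Hofmann (1994)]. Deriving stability from an injective linearization is standard in inverse problems [Stefanov and Uhlmann (2009)], as is the one-step correction in semiparametric estimation [Bickel et al. (1993)].

Section 2 contains the results on identification (Subsection 2.1), volatility estimation (Subsection 2.2) and density estimation (Subsection 2.3). Section 3 gives examples and limitations. The proofs are in Section A.

## 2 Main results

Write $v=\sigma^2$ and $m=2k-2$. Let $\phi_a$ be the $N(0,a)$ density and $\dot\phi_a=\partial\phi_a/\partial a$. Every $v$ below is bounded above and away from zero, so (1) has a unique stationary law.

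### 2.1 Identification from aggregated returns

**Assumption 1.** (i) $\sigma$ is positive, bounded, continuous, even, and nondecreasing on $[0,\infty)$. (ii) The equation $\sigma(z)=z$ has exactly one positive solution.

**Assumption 2.** There are $R>0$ and $c\in(0,R^2)$ such that: (i) $v$ is measurable, $0<\inf v$, $v\le c$, and $v=c$ on $[R,\infty)$; (ii) for some $x_*>0$, $v$ is of class $C^{2k-1}$ on $[R-x_*,R]$, and $v'(R-)>0$.

Assumption 1 requires no differentiability, and its part (ii) holds whenever $\sigma(z)/z$ is strictly decreasing. Assumption 2 requires neither symmetry nor monotonicity. It says that the volatility reaches a ceiling after a large return. Replacing $Z_i$ by $-Z_i$ covers a ceiling reached after large losses.

**Theorem 1.** *Let $k\ge2$, and let $v$ and $\tilde v$ be two variance functions.*

*(a) If both satisfy Assumption 1 and give the same law to the process $\{S_j\}$, then $v=\tilde v$.*

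*(b) If both satisfy Assumption 2, possibly with different $R$ and $c$, and give the same law to $(S_1,\dots,S_5)$, then $v=\tilde v$ almost everywhere.*

The two parts hold for different reasons. In (a), the weekly law reveals the $k$th powers of the eigenvalues of an exponentially tilted daily transition operator. These eigenvalues are positive, and their sum is the Laplace transform of $z\mapsto\phi_{v(z)}(z)$. In (b), a joint density of weekly returns is analytic in each coordinate beyond $kR$. Its non-analytic part just below $kR$ comes only from weeks in which every daily return is near $R$. Moving down from $kR$ uncovers $v$ layer by layer.

### 2.2 Estimation of the volatility function

Fix $R>0$, an integer $r\ge2k$ and a constant $M$. Put $I=[-R,R]$.

**Assumption 3.** (i) $v$ is continuous and is constant on each of $(-\infty,-R]$ and $[R,\infty)$. (ii) On $I$, $v$ and its weak derivatives up to order $r$ are bounded by $M$. (iii) $1/M\le v\le v(R)\le R^2-1/M$. (iv) $v'(R-)\ge1/M$.

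Denote this class by $\mathcal V$. Condition (i) means that the lagged return is winsorized at $\pm R$ before it enters the volatility. We treat $R$, $r$ and $M$ as known. The ceiling $c=v(R)$ is unknown.

Our estimators use five consecutive weeks. Let $p_S$ be the density of $S_3$ and $\mathcal S=[(k-2)R,kR]$. For $u_j\in[0,1]$ and $s\in\mathcal S$, define

$$\Psi_v(u)=\mathbb E_v e^{\mathrm i\sum_{j=1}^5u_jS_j},\qquad F_v(s,u)=p_S(s)\,\mathbb E_v\big[e^{\mathrm i\sum_{j\ne3}u_jS_j}\mid S_3=s\big].\tag{3}$$

We regard $T(v)=(\Psi_v,F_v)$ as an element of $\mathbb D=L^2([0,1]^5)\times L^2(\mathcal S\times[0,1]^4)$, with the real part of the usual inner product.

Estimate $\Psi_v$ by the empirical characteristic function. Estimate $F_v(\cdot,u)$ by its expansion in the first $\lceil n^{1/(2r+2m+1)}\rceil$ Legendre polynomials on $\mathcal S$, replacing each coefficient by the corresponding sample mean. Call the result $\hat T$, and let $\hat v$ be a measurable minimizer of

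$$\|\hat T-T(v)\|\quad\text{over }v\in\mathcal V.\tag{4}$$

**Theorem 2.** *Let $k\ge2$ and $r\ge2k$. There is a constant $C$ such that, for all $n\ge5$,*

$$\sup_{v\in\mathcal V}\mathbb E_v\|\hat v-v\|_{L^2(I)}^2\le Cn^{-2r/(2r+4k-3)}.$$

*If $M$ exceeds a constant $M_0(R)$, every estimator based on $S_1,\dots,S_n$ has maximal risk over $\mathcal V$ at least $C^{-1}n^{-2r/(2r+4k-3)}$ for all large $n$.*

The exponent has a simple explanation. An oscillation of frequency $\omega$ in $v$, acting on one day, survives the summation only if the other $k-1$ days supply the same frequency. The kink supplies it with amplitude $\omega^{-2}$. Each additional day thus costs two derivatives. The next result shows that the kink matters.

**Proposition 1.** *Let $M\ge M_0(R)$ and drop condition (iv) from Assumption 3. For every $\epsilon>0$, the minimax squared $L^2(I)$ risk over the enlarged class exceeds $n^{-\epsilon}$ for all large $n$.*

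### 2.3 Stationary density estimation

Write $f_v$ for the stationary density under $v$. For $\zeta=(\zeta_1,\zeta_2)\in\mathbb D$, put

$$\Phi_\zeta(s_1,\dots,s_5)=\operatorname{Re}\Big\{\int\overline{\zeta_1(u)}\,e^{\mathrm i\sum_ju_js_j}du+\mathbf 1_{\mathcal S}(s_3)\int\overline{\zeta_2(s_3,u)}\,e^{\mathrm i\sum_{j\ne3}u_js_j}du\Big\}.$$

Then $\mathbb E_v\Phi_\zeta(S_1,\dots,S_5)=\langle\zeta,T(v)\rangle$.

Let $\zeta_{z,v}$ be the element of smallest norm in $\mathbb D$ such that $\langle\zeta_{z,v},T(\cdot)\rangle$ and $f_\cdot(z)$ have the same derivative at $v$ in every smooth direction. By a smooth direction we mean a function that is smooth on $I$ and satisfies Assumption 3(i). The existence of $\zeta_{z,v}$ is part of Theorem 3.

Compute $\hat v$ from the first $n_0=\lfloor n/\log n\rfloor$ weeks. With $\zeta=\zeta_{z,\hat v}$, we propose

$$\hat f_Z(z)=f_{\hat v}(z)+\frac1{n-n_0-4}\sum_{j=n_0+1}^{n-4}\Phi_\zeta(S_j,\dots,S_{j+4})-\langle\zeta,T(\hat v)\rangle.\tag{5}$$

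**Theorem 3.** *Let $k\ge2$ and $r\ge2k$. The element $\zeta_{z,v}$ exists for all $z\in\mathbb R$ and $v\in\mathcal V$. For every $v\in\mathcal V$ and every compact interval $\mathcal Z$,*

$$\big\{\sqrt n\,[\hat f_Z(z)-f_Z(z)],\ z\in\mathcal Z\big\}\Rightarrow\{W(z),\ z\in\mathcal Z\}\quad\text{in }C(\mathcal Z).$$

*Here $W$ is a centered Gaussian process with covariance*

$$\Sigma(z,z')=\sum_{j\in\mathbb Z}\operatorname{Cov}\{\xi_0(z),\xi_j(z')\},\qquad\xi_j(z)=\Phi_{\zeta_{z,v}}(S_j,\dots,S_{j+4}).$$

On $\mathcal V$, aggregation therefore slows the estimation of the volatility but leaves the rate for the daily density intact, although no daily return is observed.

## 3 Examples and limitations

The simulation designs of Hernandez-Bejarano and Zhao (2026) are $\sigma(z)=(0.1+0.5z^2)^{1/2}$, $\sigma(z)=0.1+0.5|z|$ and $\sigma(z)=e^{-1+0.5z}$. With the lag winsorized at $\pm2$, all three satisfy Assumption 2. The first two also satisfy Assumption 1, and the first and third satisfy Assumption 3 for every $r$ and large $M$. For a five-day week, the rate in Theorem 2 is $n^{-r/(2r+17)}$, with $r\ge10$.

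Our results do not cover unbounded volatility, including ARCH(1) without winsorizing. Identification is proved within each class, not against every bounded alternative, and we give no rate under Assumption 1 alone. We do not claim that (5) is efficient. The constants may be very large when $k$ or $R$ is large, and we have not studied finite-sample performance.

## Appendix

## A Proofs

Write $f=f_Z$, let $P$ be the daily transition kernel, and let $0<a_0\le v\le c=\sup v$. Generic constants $C$ are uniform over $\mathcal V$ whenever that class is in use. We use three facts repeatedly.

**(F1)** Since $\phi_a\ge(a_0/c)^{1/2}\phi_{a_0}$ for $a\in[a_0,c]$, Doeblin's condition holds. Thus $\|qP^j\|_1\le\varrho^j\|q\|_1$ for some $\varrho<1$ whenever $\int q=0$, and the chain is geometrically uniformly mixing. If $U_j$ is a stationary square-integrable function of the days in a fixed number of consecutive weeks, then $\operatorname{Var}(\sum_{j\le n}U_j)\le Cn\mathbb EU_1^2$ and the central limit theorem holds [Billingsley (1968), Section 20].

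**(F2)** For $a\in[a_0,c]$, each derivative of $\phi_a(z)$ in $(a,z)$ is bounded by a polynomial in $|z|$ times $\phi_c(z)$. It is also entire in $z$ and bounded on horizontal strips.

**(F3)** We have $\dot\phi_a(y)=\phi_a(y)(y^2-a)/(2a^2)$.

### A.1 Identification

**Proof of Theorem 1(a).** For real $\theta$ and $x\ge0$, define

$$A_\theta H(x)=\mathbb E[e^{\theta Z_1}H(|Z_1|)\mid Z_0=x]=\int_0^\infty2\cosh(\theta y)\,\phi_{v(x)}(y)H(y)\,dy.$$

Fix $\theta$ and let $\nu(dy)=2\cosh(\theta y)\phi_{2c}(y)dy$ on $(0,\infty)$. On $L^2(\nu)$, the operator $A=A_\theta$ has the bounded kernel $(2c/v(x))^{1/2}e^{-\tau(x)y^2}$. Here $\tau=1/(2v)-1/(4c)$ takes values in some $[\tau_0,\tau_1]\subset(0,\infty)$. The expansion

$$e^{-\tau(x)y^2}=\sum_{j\ge0}\Big(1-\frac{\tau(x)}{\tau_1}\Big)^je^{-\tau_1y^2}\frac{(\tau_1y^2)^j}{j!}$$

consists of rank-one kernels with geometrically decreasing bounds. So $A$ is of trace class, and by Lidskii's theorem its eigenvalues satisfy

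$$\sum_j\lambda_j=\operatorname{tr}A=\int_{\mathbb R}e^{\theta y}\phi_{v(y)}(y)\,dy.\tag{6}$$

*Step 1: the nonzero eigenvalues are positive and simple.* If $v$ is constant, $A$ has rank one and its left and right eigenfunctions are positive. Suppose that $v$ is not constant.

The exterior power $\wedge^jA$ acts on functions of $x_1<\dots<x_j$. Its kernel is a positive multiple of $\det[e^{-\tau(x_p)y_q^2}]_{p,q\le j}$. By strict total positivity of the exponential kernel, this determinant is positive for all $y_1<\dots<y_j$ if $x\in O_j=\{v(x_1)<\dots<v(x_j)\}$. It is zero if $x\notin O_j$. The set $O_j$ has positive measure, and the restriction of $\wedge^jA$ to $O_j$ has the same nonzero spectrum.

Jentzsch's theorem [Schaefer (1974), Section V.6] states that a Hilbert–Schmidt operator with a strictly positive kernel has a positive, algebraically simple eigenvalue exceeding all others in modulus, with positive left and right eigenfunctions. The eigenvalues of $\wedge^jA$ are the products of $j$ eigenvalues of $A$. Applying the theorem for every $j$ gives $\lambda_1>\lambda_2>\dots>0$.

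Let $l_j$ and $r_j$ be the left and right eigenfunctions, which are bounded and continuous. The function $\det[l_p(y_q)]_{p,q\le j}$ is the leading left eigenfunction of $\wedge^jA$. It has one sign on $O_j$, and its eigenvalue equation then makes it nonzero at every $y_1<\dots<y_j$. So $l_j$ has at most $j-1$ zeros. Also, $r_j$ is a nonzero real-analytic function of the continuous monotone function $v$. Hence, up to sign, each of $l_j$ and $r_j$ is nonnegative and not identically zero on some half-line $[y_0,\infty)$.

*Step 2: every nonzero eigenvalue is visible.* For real $\alpha$, the weekly law determines

$$d_N=\mathbb E\,e^{\alpha S_0+\theta(S_1+\dots+S_N)+\alpha S_{N+1}}=\mu_\alpha(A^{kN}A_\alpha^k1),\qquad\mu_\alpha(H)=\mathbb E[e^{\alpha S_0}H(|Z_0|)].$$

The series $\sum_Nd_Nw^N$ extends meromorphically, with poles among the distinct numbers $\lambda_j^{-k}$. The point $\lambda_j^{-k}$ is a pole exactly when $\mu_\alpha(r_j)$ and $\langle l_j,A_\alpha^k1\rangle_\nu$ are both nonzero. Up to positive factors, these two numbers are

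$$\int_0^\infty r_j(y)q_\alpha(y)\cosh(\alpha y)\,dy\quad\text{and}\quad\int_0^\infty l_j(y)\phi_{2c}(y)\cosh(\alpha y)\,A_\alpha^{k-1}1(y)\,dy.$$

Here $q_\alpha$ is a probability mixture of the $\phi_a$, $a\in[a_0,c]$. The function $A_\alpha^{k-1}1$ is positive and nondecreasing, because $A_\alpha$ preserves these properties. Divide the second integral by $A_\alpha^{k-1}1(y_0)$.

In each integral, the part over $[0,y_0]$ is now $O(e^{\alpha y_0})$, while the rest is at least $C^{-1}e^{\alpha y_1}$ for some $y_1>y_0$. Both integrals are therefore nonzero for large $\alpha$.

*Step 3.* The weekly law thus determines the set $\{\lambda_j^k\}$, and hence (6), for every $\theta$. Uniqueness of Laplace transforms gives $\phi_{v(y)}(y)=\phi_{\tilde v(y)}(y)$ for all $y$.

By (F3), $a\mapsto\phi_a(y)$ is strictly monotone on each side of its maximizer $y^2$. So $v$ and $\tilde v$ meet $y^2$ at the same positive point. Both lie above $y^2$ before that point and below $y^2$ after it. Hence $v=\tilde v$. □

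From now on Assumption 2 holds. Put $b=v'(R-)>0$ and $\beta=\dot\phi_c(R)>0$. Let $J\subset(0,\infty)$ be a compact interval containing all variances under consideration. For $G\in C^\infty(J)$, define

$$Q_sG(a)=\int_{z_1+\dots+z_k=s}\phi_a(z_1)\prod_{i=1}^{k-1}\phi_{v(z_i)}(z_{i+1})\;G(v(z_k))\,dz_1\cdots dz_{k-1}.\tag{7}$$

Write $Q_\varphi=\int\varphi(s)Q_s\,ds$ when $\varphi$ is in $C_c^\infty$ or is a complex exponential. If $\pi$ is the law of $v(Z_0)$, then

$$\mathbb E\prod_{j=1}^N\varphi_j(S_j)=\pi Q_{\varphi_1}\cdots Q_{\varphi_N}1.$$

The letter $\ell$ denotes a continuous linear functional on $C^\infty(J)$, and $\mu_\ell(z)=\ell(\phi_\cdot(z))$. In particular $\mu_\pi=f$.

Let $\kappa(z,z')=\phi_{v(z)}(z')-\phi_c(z')$, which vanishes for $z\ge R$. Define $K_s$ by replacing, in (7), each $\phi_{v(z_i)}(z_{i+1})$ by $\kappa(z_i,z_{i+1})$, and $G(v(z_k))$ by $G(v(z_k))-G(c)$. We call these the $k$ *difference factors*. Put $E_s=Q_s-K_s$, $K_\varphi=\int\varphi(s)K_s\,ds$ and $K(x)=K_{kR-x}$. Finally, let

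$$\Lambda(y;\ell,G)=\dot\phi_{v(y)}(R)G'(c)\Big[\mu_\ell(y)+\frac{k-2}{\beta}\mu_\ell(R)\dot\phi_c(y)\Big]+\mu_\ell(R)\dot\phi_c(y)G'(v(y)).\tag{8}$$

**Lemma 1.** *Fix $\ell$ and $G$.*

*(i) $\ell E_sG$ is entire in $s$, and $K_s=0$ for $s>kR$.*

*(ii) $x^{-m-1}\ell K(x)G$ is of class $C^m$ on $[0,x_*]$. Its value at $0$ is $\gamma\mu_\ell(R)G'(c)$, where $\gamma=(-b)^k\beta^{k-1}/(m+1)!$.*

*(iii) Let $x_0\ge0$, and let $h$ be bounded and vanish on $(R-x_0,\infty)$. For $x_0\le x\le x_0+x_*$, the derivative of $\ell K(x)G$ with respect to $v$ in the direction $h$ is*

$$\int_{x_0}^xN(x,t)h(R-t)\,dt,\qquad N(x,t)=\frac{(x-t)^{m-1}}{(m-1)!}B(x-t,t).$$

*The function $B(\rho,t)$ has $m$ bounded derivatives in $\rho\in[0,x_*]$, locally uniformly in $t$, and*

$$B(0,t)=\gamma_1\Lambda(R-t;\ell,G),\qquad\gamma_1=(-b)^{k-1}\beta^{k-2}.$$

*If $v\in\mathcal V$, we may take $x_*=2R$. Then $B$ is continuous, and is jointly $C^m$ on $[0,2R]^2$.*

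*Proof.* Write each $v$-dependent factor of (7) as its value at $c$ plus the difference factor, and expand. In every term other than $K_s$, some $z_i$ occurs only as the argument of Gaussian densities. Substitute $z_i=s-\sum_{l\ne i}z_l$ there. By (F2), the term is entire. In $K_s$, all $z_i$ are below $R$. This proves (i).

Put $z_i=R-x_i$. For $x_i\le x_*$, the $i$th difference factor is $x_i$ times a $C^m$ function. At $x_i=0$, that function equals $-b\dot\phi_c(z_{i+1})$ if $i<k$, and $-bG'(c)$ if $i=k$. Now rescale the simplex $\sum x_i=x$ to the unit simplex and use

$$\int_{x_1+\dots+x_j=x}x_1\cdots x_j=\frac{x^{2j-1}}{(2j-1)!}.$$

This proves (ii).

For (iii), differentiate the $j$th difference factor and put $x_j=t$. The other $k-1$ variables sum to $x-t\le x_*$, and we rescale them in the same way. The cases $j=1$, $1<j<k$ and $j=k$ give the three terms of (8). □

If an entire function and a distribution supported in a left half-line sum to zero, both vanish. By Lemma 1(i), a linear identity in $Q_\varphi$ that holds for all $\varphi\in C_c^\infty$ therefore also holds with $K_\varphi$ in place of $Q_\varphi$. We call this step *separation*. In a product, it is applied to one factor at a time.

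Define $\ell_*G=G'(c)$ and $G_*(a)=\phi_a(R)$. Choose $0<\epsilon<\min(x_*,R-\sqrt c)$ such that $v<c$ on $(R-\epsilon,R)$. Fix a nonzero $\varphi_0\ge0$ in $C_c^\infty(kR-\epsilon,kR)$.

**Lemma 2.** *We have*

$$\Lambda(y;\ell,G_*)=\dot\phi_{v(y)}(R)\big[\beta\mu_\ell(y)+(k-1)\mu_\ell(R)\dot\phi_c(y)\big].$$

*The first factor is positive and bounded away from zero. The bracket is nonzero if $\ell=\ell_*$ and $y^2\ne c$, or if $\ell=\ell_*K_{\varphi_0}$ and $y^2=c$.*

*Proof.* The formula follows from (8), and the first claim from (F3) and $v\le c<R^2$. For $\ell=\ell_*$, the bracket is $k\beta\dot\phi_c(y)$. In the second case it equals

$$\beta\int\varphi_0(z_1+\dots+z_k)\,\dot\phi_c(z_1)\prod_{i<k}\kappa(z_i,z_{i+1})\,\kappa(z_k,y)\,dz.$$

Only $z_i\in(R-\epsilon,R)$ contribute. There $\dot\phi_c(z_1)>0$, and every $\kappa$ factor is negative by (F3). □

**Lemma 3.** *Let $L_N(\theta)=\mathbb Ee^{\theta(Z_1+\dots+Z_N)}$. As $\theta\to+\infty$,*

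$$\log\{L_{2k}(\theta)/L_k(\theta)\}=kc\theta^2/2+o(1).\tag{9}$$

*For all large $\theta$, the function $G_0=Q_{\exp(\theta\,\cdot)}1$ satisfies $G_0'(c)>0$.*

*Proof.* Write each transition density as $\phi_c+\kappa$. A factor $\kappa$ confines one variable to $(-\infty,R]$, so (F2) gives

$$L_N=L_1e^{(N-1)c\theta^2/2}+O\big(\theta^Ce^{R\theta+(N-1)c\theta^2/2}\big).\tag{10}$$

Since $f\ge\mathbb P(Z_0\ge R)\phi_c$, we have $L_1\ge C^{-1}e^{c\theta^2/2}$, and (9) follows. In the same way, $G_0'(c)$ equals $(\theta^2/2)e^{kc\theta^2/2}$ up to the error in (10) with $N=k$. □

**Proof of Theorem 1(b).** By (9), $c=\tilde c$. Fix $\theta$ so large that $G_0'(c)>0$ in both models. Separation gives $\pi K_sG_0=\tilde\pi\tilde K_s\tilde G_0$ almost everywhere. By Lemma 1(ii), the supports of these functions end at $kR$ and $k\tilde R$. Hence $R=\tilde R$.

Let $X$ be the identity, $K_\varphi$ or $K_{\varphi_0}K_\varphi$, with $\varphi\in C_c^\infty$. By separation, $\pi K(x)XK(x')G_0$ is the same in both models for small $x,x'$. This uses at most five weeks. Divide by $(xx')^{m+1}$ and let $x\to0$, then $x'\to0$. The limit is

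$$\gamma^2f(R)G_0'(c)\;\ell_*XG_*.\tag{11}$$

Taking $X$ to be the identity shows that the nonzero prefactor is common to both models. Therefore $\ell_*XG_*=\ell_*\tilde XG_*$.

Suppose that $h=\tilde v-v$ is not zero almost everywhere. Let $R-x_0$ be the right endpoint of its essential support. If $(R-x_0)^2\ne c$, take $\ell=\ell_*$. Otherwise $x_0>\epsilon$, so $K_{\varphi_0}=\tilde K_{\varphi_0}$, and we take $\ell=\ell_*K_{\varphi_0}$. In either case $\ell[\tilde K(x)-K(x)]G_*=0$ almost everywhere.

Integrate Lemma 1(iii) along the segment from $v$ to $\tilde v$, and use a bar for averages over the segment. We obtain $\int_{x_0}^x\bar N(x,t)h(R-t)dt=0$ for $x$ just above $x_0$. Differentiating $m$ times gives, almost everywhere,

$$\bar B(0,x)h(R-x)+\int_{x_0}^x\partial_x^m\bar N(x,t)h(R-t)\,dt=0.$$

Along the segment, $b$ stays positive and the bracket in Lemma 2 does not change. So $\bar B(0,x)$ is bounded away from zero near $x_0$. Gronwall's inequality forces $h(R-x)=0$ almost everywhere just above $x_0$, a contradiction. □

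### A.2 Stability

The class $\mathcal V$ is convex, and it is compact in the topology of $C^{m+1}(I)$, which we use from now on. A difference of two of its members has the form

$$\eta=\alpha+\alpha'\mathbf 1_{(-\infty,-R)}+h,\qquad\operatorname{supp}h\subset I,$$

where $\alpha$ is the difference of the ceilings. In the coordinate $t=R-y$, let $g$ be the $m$-fold primitive of $h$ starting from $t=0$. Since $m$ is even, integration by parts gives numbers $\alpha_j$ such that

$$\int h\lambda=\int_0^{2R}g\,\lambda^{(m)}dt+\sum_{j=0}^{m-1}\alpha_j\lambda^{(j)}(2R)\qquad\text{for }\lambda\in C^m[0,2R].\tag{12}$$

Let $\mathbb H=L^2(0,2R)\times\mathbb R^{m+2}$ be the Hilbert space of all tuples $(g,\alpha_0,\dots,\alpha_{m-1},\alpha,\alpha')$. Through (12), each tuple defines a direction $\eta$ in which $h$ belongs to the dual of the Sobolev space $H^m(I)$. Smooth directions are dense in $\mathbb H$, because $L^2(I)$ is dense in that dual and boundary values can be changed at arbitrarily small $L^2$ cost.

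Let $D$ denote differentiation with respect to $v$ in the direction $\eta$, so that $Dc=\alpha$. Differentiating one $v$-dependent factor of $Q_\varphi$, $K_\varphi$ or $E_s$ produces an integral $\int\eta(y)\lambda(y)dy$. Here $\lambda$ is integrable and is a smooth function of $(y,v(y))$. For $E_s$, this holds after the substitution in Lemma 1(i). Thus $\lambda\in C^m(I)$, and these derivatives extend boundedly to $\eta\in\mathbb H$. Moreover, $DE_s$ is entire and $DK$ is a distribution supported in $s\le kR$. Separation therefore applies to derivatives as well.

For the stationary density,

$$Df=\sum_{j\ge0}qP^j,\qquad q(z)=\int\eta(y)f(y)\dot\phi_{v(y)}(z)\,dy.\tag{13}$$

Since $\int q=0$, (F1) and (F2) bound $Df$, and each of its derivatives in $z$, by $\|\eta\|_{\mathbb H}$ times a polynomial times $\phi_c$. This also defines $D\pi$, because $\pi G=\int f\,G(v)$.

Finally, $m$ integrations by parts in Lemma 1(iii) give, for fixed $\ell$ and $G$ and for $0<x<2R$,

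$$\ell\,DK(x)\,G=\gamma_1\Lambda(R-x;\ell,G)\,g(x)+\int_0^x\partial_t^mN(x,t)g(t)\,dt+\alpha\,\ell\,\partial_cK(x)\,G.\tag{14}$$

The derivative $\partial_c$ is taken with $v-c$ fixed. The coefficients in all these formulas involve at most $m+1$ derivatives of $v$. The resulting linear maps on $\mathbb H$ are therefore norm-continuous in $v\in\mathcal V$, with (14) taking values in $L^2(0,2R)$.

**Lemma 4.** *If $v\in\mathcal V$, $\eta\in\mathbb H$ and $D\Psi_v=0$ on $[0,1]^5$, then $\eta=0$.*

*Proof.* By (F2), $D\Psi_v$ is entire, so it vanishes identically. Fourier inversion gives $D(\pi Q_{\varphi_1}\cdots Q_{\varphi_N}1)=0$ for $N\le5$ and all admissible $\varphi_j$.

*Step 1: $\alpha=0$.* The derivative $D\kappa$, like $\kappa$, is supported in $z\le R$. So the error term in (10) keeps its order under $D$, with a larger power of $\theta$. Also $DL_1=O(\theta^Ce^{c\theta^2/2})$. Hence

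$$0=D\log(L_{2k}/L_k)=k\alpha\theta^2/2+o(1),$$

and $\alpha=0$.

*Step 2: behavior at the edge.* Separation gives $D(\pi K(x)G_0)=0$. By (14) and Lemma 1(ii),

$$\gamma_1\Lambda(R-x;\pi,G_0)g(x)+\int_0^x\partial_t^mN(x,t)g(t)\,dt=x^{m+1}\chi(x)$$

for a continuous $\chi$, which comes from $D\pi$ and $DG_0$. By (8),

$$\Lambda(R;\ell,G)=k\beta\mu_\ell(R)G'(c),$$

which is nonzero for $(\pi,G_0)$. Hence $g$ is continuous near $0$, and Gronwall's inequality gives $g(x)=O(x^{m+1})$. The integral is then $O(x^{m+2})$, so $x^{-m-1}g(x)$ converges as $x\to0$.

Returning to (14), we find a number $\gamma_2$ such that, for all $\ell$ and $G$,

$$x^{-m-1}\ell\,DK(x)\,G\to\gamma_2\,\mu_\ell(R)G'(c).$$

With $X$ as in (11), separation gives $D(\pi K(x)XK(x')G_0)=0$. Apply the product rule and take the limits that led to (11). The result is

$$\Gamma\,\ell_*XG_*+\gamma^2f(R)G_0'(c)\;\ell_*(DX)G_*=0,$$

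where $\Gamma$ does not depend on $X$. Taking $X$ to be the identity shows that $\Gamma=0$. Thus $\ell_*(DX)G_*=0$ for the other two choices.

*Step 3: $g=0$.* Otherwise, let $x_0<2R$ be the left endpoint of the essential support of $g$. If $(R-x_0)^2\ne c$, take $\ell=\ell_*$. If $(R-x_0)^2=c$, then $DK_{\varphi_0}=0$ by (14), and we take $\ell=\ell_*K_{\varphi_0}$. In both cases $\ell\,DK(x)\,G_*=0$. By (14), Lemma 2 and Gronwall's inequality, $g$ vanishes just above $x_0$, a contradiction.

*Step 4: the remaining coordinates.* For $x=2R+\rho$ with small $\rho>0$, the identity $\ell_*DK(x)G_*=0$ now reads

$$\sum_{j<m}\alpha_j\,\partial_t^jN(x,2R-)+\alpha'\int_{2R}^xN(x,t)\,dt=0.$$

By Lemma 2, $\Lambda(-R;\ell_*,G_*)\ne0$. So the coefficient of $\alpha_j$ has exact order $\rho^{m-1-j}$, and that of $\alpha'$ has exact order $\rho^m$. These orders are distinct, so all the remaining coordinates vanish. □

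**Lemma 5.** *There is a constant $C$ such that, for all $v,\tilde v\in\mathcal V$ and $\eta\in\mathbb H$,*

$$\|\eta\|_{\mathbb H}\le C\|DT_v\eta\|,\qquad\|v-\tilde v\|_{\mathbb H}\le C\|T(v)-T(\tilde v)\|.$$

*Proof.* Write $F_v(s,u)=\ell_uQ_sG_u$, where $\ell_u=\pi Q_{\varphi_1}Q_{\varphi_2}$, $G_u=Q_{\varphi_4}Q_{\varphi_5}1$ and $\varphi_j(s)=e^{\mathrm iu_js}$. We claim that

$$\inf_{y\in I}\int_{[0,1]^4}|\Lambda(y;\ell_u,G_u)|^2du>0.\tag{15}$$

Otherwise, by continuity, $\Lambda(y;\ell_u,G_u)=0$ for some $y$ and all $u$. Since $\Lambda$ is bilinear, analytic continuation and Fourier inversion extend this identity to all admissible $\varphi_j$. These include $\varphi_1=1$, for which $\pi Q_{\varphi_1}=\pi$, and the $\varphi_5$ that defines $G_0$. Separation and Lemma 1(ii) then give

$$\Lambda(y;\ell_*,G_*)=\Lambda(y;\ell_*K_{\varphi_0},G_*)=0.$$

This contradicts Lemma 2 and proves (15).

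By (14), $DF_v(kR-x,u)$ equals $\gamma_1\Lambda(R-x;\ell_u,G_u)g(x)$ plus a compact operator applied to $\eta$. Indeed, the integral in (14) has a bounded kernel, and the terms coming from $\alpha$, $D\ell_u$, $DG_u$ and $DE_s$ map $\mathbb H$ boundedly into $C^1$. Hence, by (15),

$$\|\eta\|_{\mathbb H}\le C\|DT_v\eta\|+\|U\eta\|$$

for a compact operator $U$, which also accounts for the $m+2$ scalar coordinates.

Suppose that $\|\eta_j\|=1$ and $DT_v\eta_j\to0$. By Lemma 4, $\eta_j\to0$ weakly. Then $U\eta_j\to0$, which contradicts the last display. Thus $DT_v$ is bounded below, and the bound is uniform because $DT_v$ is continuous on the compact set $\mathcal V$.

For $v$ and $\tilde v$ close in $C^{m+1}(I)$, the second inequality follows by integrating $DT$ along the segment between them and using uniform continuity. The remaining pairs form a compact set. On it, $\|T(v)-T(\tilde v)\|$ is positive by Theorem 1(b), since the entire function $\Psi_v$ determines the law of five weeks. □

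### A.3 Estimation

**Proof of Theorem 2.** *Upper bound.* We first show that $F_v(\cdot,u)$ has $r+m$ uniformly bounded derivatives on $\mathcal S$. This is clear for the entire part.

The integrand of $\ell_uK(x)G_u$ has $r$ bounded derivatives in each $x_i\in[0,2R]$, including mixed ones, and it vanishes when any $x_i=0$. Extend it by zero to negative $x_i$. The $2k$th derivative in $x$ is obtained by applying $\partial_{x_1}^2\cdots\partial_{x_k}^2$ under the integral. For $0<x<2R$, this gives a finite sum of integrals over faces of the simplex, whose integrands have $r-2$ bounded derivatives. After rescaling to the unit simplex, so does each integral. The total is $2k+r-2=r+m$ derivatives.

With $d$ Legendre polynomials, the squared bias is therefore $O(d^{-2(r+m)})$. By (F1) and the boundedness of $p_S$, the variance is $O(d/n)$. By (4), $\|T(\hat v)-T(v)\|\le2\|\hat T-T(v)\|$. Lemma 5 now yields

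$$\mathbb E\|\hat v-v\|_{\mathbb H}^2\le Cn^{-2(r+m)/(2r+2m+1)}.\tag{16}$$

The coordinate $g$ of $\hat v-v$ is bounded in $H^{r+m}(0,2R)$. By Sobolev interpolation, $\|h\|_2=\|g^{(m)}\|_2\le C\|g\|_2^{r/(r+m)}$. Jensen's inequality and $2m+1=4k-3$ give the upper bound.

*Lower bound.* Let $g\in C_c^\infty(-R,R)$ and $\eta=g^{(m)}$. We claim that, for $v\in\mathcal V$ and every smooth $\Upsilon$ with $|\Upsilon|\le1$,

$$|D\,\mathbb E_v\Upsilon(S_1,\dots,S_n)|\le C\sqrt n\,\|g\|_2.\tag{17}$$

By (13), the change in the law of $Z_1$ contributes at most $C\|g\|_2$. Let $p$ be the density of $(Z_0,\dots,Z_{kn+1})$. Each day $j\in\{1,\dots,kn\}$ contributes

$$\int\Upsilon\,g^{(m)}(z_j)\,\Xi(z)\,dz,\qquad\Xi=p\,\frac{\dot\phi_{v(z_j)}(z_{j+1})}{\phi_{v(z_j)}(z_{j+1})}.$$

Let $i$ range over the other $k-1$ days of the same week. Each operator $\partial_j-\partial_i$ annihilates $\Upsilon$. Integration by parts therefore turns the contribution into $\int\Upsilon\,d\Theta$, where

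$$\Theta=g(z_j)\prod_i(\partial_j-\partial_i)^2\,\Xi.$$

Each $z_i$ receives at most two derivatives, and $v''$ is a bounded function plus point masses at $\pm R$. So $\Theta$ is a signed measure. It is dominated by $|g(z_j)|\,p$ times a polynomial, with each $dz_i$ replaced by Lebesgue measure plus unit masses at $\pm R$. The polynomial involves only the vector $\bar z$ formed by the days of that week and the following day.

Now move each $z_i$ by an independent uniform amount in $[0,\epsilon]$, and move $z_j$ so that the weekly sum is unchanged. This does not alter $\int\Upsilon\,d\Theta$. Since $v$ is Lipschitz, such a move changes $p$ by a factor of at most $Ce^{C\epsilon|\bar z|^2}$. The averaged measure therefore has a density $U_jp$ with

$$|U_j|\le C_\epsilon\,e^{C\epsilon|\bar z|^2}\Big(\|g\|_1+\sum_{|l|<k}|g(S-lR)|\Big),$$

where $S$ is the sum of that week. The last sum comes from the terms in which every $z_i$ sits at a point mass.

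The variable $U_j$ depends only on that week and its two adjacent days. It has mean zero, as we see by taking $\Upsilon=1$. For a small fixed $\epsilon$, (F2) gives $\mathbb EU_j^2\le C\|g\|_2^2$. The total contribution of all days is $\mathbb E[\Upsilon\sum_jU_j]$, so (F1) proves (17).

Let $v_0(z)=R^2/2+Rz/8$ on $I$, extended by constants. Take a nonzero $\psi\in C_c^\infty(0,1)$ and $\delta=n^{-1/(2r+2m+1)}$. Define

$$g_l(z)=\epsilon_0\delta^{r+m}\psi\big((z+R)/\delta-l\big),\qquad0\le l<\lfloor R/\delta\rfloor.$$

For $M\ge M_0(R)$ and small $\epsilon_0$, all functions $v_0+\sum_l\tau_lg_l^{(m)}$ with $\tau_l\in[0,1]$ belong to $\mathcal V$. By (17), adjacent vertices of this cube give laws at total variation distance at most $C\epsilon_0\le1/2$. Their squared $L^2$ distance is of order $\delta^{2r+1}$. Assouad's lemma [Tsybakov (2009), Section 2.7] gives a lower bound of order $\delta^{2r}$. □

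**Proof of Proposition 1.** Take a nonzero $\chi\ge0$ in $C_c^\infty(-R,R)$, a small $\epsilon_0$ and a large $\omega$. Put

$$V(z,t)=R^2/2-\epsilon_0\omega^{-r}\chi(z)(1+\cos t),$$

and let $v(z)=V(z,\omega z)$ and $\tilde v(z)=V(z,\omega z+2\pi/k)$. Both satisfy Assumption 3(i)–(iii), and their $L^2(I)$ distance is of order $\omega^{-r}$.

Let $G(a)=\int\phi_aH$ with $|H|\le1$. Each derivative of $G$ is bounded on $J$, uniformly in $H$. In the integrand of (7), replace $v(z_i)$ by $V(z_i,t_i)$ and expand in a Fourier series,

$$\sum_{l\in\mathbb Z^k}\Xi_l(z)e^{\mathrm i\,l\cdot t}.$$

The coefficients and their derivatives decay rapidly in both $l$ and $z$, uniformly in $\omega$, $a$ and $H$.

Passing from $v$ to $\tilde v$ multiplies the $l$th term by $e^{2\pi\mathrm i(l_1+\dots+l_k)/k}$. This factor is $1$ when all $l_i$ are equal. If $l_i\ne l_j$, we integrate by parts with $\partial_i-\partial_j$, which is tangent to the hyperplane in (7). For every integer $q\ge1$, we obtain

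$$|(Q_s-\tilde Q_s)G(a)|\le C_q\,\omega^{-q}(1+s^2)^{-1}.$$

Start both chains at the same variance, $n$ weeks before the sample. By (F1), this changes the sample laws by $O(\varrho^n)$. Then replace $Q$ by $\tilde Q$ one week at a time. At each step, the conditional expectation of a test function bounded by one is a function $G$ of the above form. So the sample laws are within $C_qn\omega^{-q}+O(\varrho^n)$ in total variation.

With $\omega=n^{2/q}$, this distance tends to zero. The two-point bound then gives a risk of order at least $n^{-4r/q}$, and $q$ is arbitrary. □

**Proof of Theorem 3.** By (13), $\eta\mapsto Df_v(z)\eta$ is a bounded functional on $\mathbb H$. Let $\nabla f_v(z)\in\mathbb H$ represent it. By Lemma 5 and the density of smooth directions,

$$\zeta_{z,v}=DT_v(DT_v^*DT_v)^{-1}\nabla f_v(z).$$

Both $\zeta_{z,v}$ and $\partial_z\zeta_{z,v}$ are continuous on $\mathcal Z\times\mathcal V$. Since $p_S$ is bounded, $\mathbb E\Phi_\zeta^2\le C\|\zeta\|^2$.

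Let $\mathbb P_n$ denote the average in (5), and put $\eta=v-\hat v$. The definition of $\zeta_{z,\hat v}$ gives

$$\begin{aligned}\hat f_Z(z)-f_v(z)={}&(\mathbb P_n-\mathbb E_v)\Phi_{\zeta_{z,\hat v}}+\big\langle\zeta_{z,\hat v},\,T(v)-T(\hat v)-DT_{\hat v}\eta\big\rangle\\&-\big[f_v(z)-f_{\hat v}(z)-Df_{\hat v}(z)\eta\big].\end{aligned}\tag{18}$$

*The two remainders.* Put $\bar\phi=\phi_{2R^2}$ and $|\eta|^2=\int\eta^2\bar\phi$. Along the segment from $\hat v$ to $v$,

$$D^2f=(D^2f)P+2(Df)(DP)+f\,D^2P.$$

Together with (13), (F1) and (F2), this gives $|Df|\le C|\eta|\bar\phi$ and $|D^2f|\le C|\eta|^2\bar\phi$. The second derivative of the density of $5k$ consecutive days is then at most

$$C\Big(|\eta|^2+\sum_i\eta^2(z_i)\Big)\prod_i\bar\phi(z_i).$$

Hence $|D^2\Psi|\le C|\eta|^2$. The same bound holds for $D^2F$: since $k\ge2$, the constraint $S_3=s$ can be used to eliminate a variable other than $z_i$.

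The last two terms of (18) are thus $O(|\eta|^2)$, uniformly in $z\in\mathcal Z$. Theorem 2 controls $\eta$ on $I$, and (16) controls its two constant values outside $I$. Since $2r>2m+1$,

$$|\eta|^2=O_p\big(n_0^{-2r/(2r+2m+1)}\big)=o_p(n^{-1/2}).$$

*The leading term.* By Theorem 2 and the compactness of $\mathcal V$, $\hat v\to v$ in probability in $C^{m+1}(I)$. Put $\Delta_z=\zeta_{z,\hat v}-\zeta_{z,v}$.

Given the first $n_0$ weeks, the next daily return has density at most $C\phi_c\le C'f$. The conditional law of the remaining data is therefore at most $C'$ times the stationary law. Combining (F1) with the inequality $\sup_{\mathcal Z}H^2\le C\int_{\mathcal Z}(H^2+H'^2)$, we get

$$\mathbb E\Big[\sup_{z\in\mathcal Z}n\big|(\mathbb P_n-\mathbb E_v)\Phi_{\Delta_z}\big|^2\,\Big|\,S_1,\dots,S_{n_0}\Big]\le C\sup_{z\in\mathcal Z}\big(\|\Delta_z\|^2+\|\partial_z\Delta_z\|^2\big)=o_p(1).$$

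Since $n_0/n\to0$, it follows that, uniformly on $\mathcal Z$,

$$\sqrt n\,[\hat f_Z(z)-f_Z(z)]=\frac1{\sqrt n}\sum_{j=n_0+1}^{n-4}[\xi_j(z)-\mathbb E\xi_j(z)]+o_p(1).$$

The finite-dimensional distributions of this sum converge by (F1) and the Cramér–Wold device. Again by (F1), its increment between $z$ and $z'$ has second moment at most $C|z-z'|^2$, which gives tightness in $C(\mathcal Z)$. □
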